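# Linked Component Analysis under Unknown Gene-wise Gains: Identifiability and Minimax Rates from the Loops of the Design

Claude

*Autonomous unpublished manuscript*

## Summary

Linked component analysis looks for signal subspaces that independent data sets have in common. If every experiment multiplies every gene by its own unknown gain, a shared biological process no longer produces a shared subspace. We determine what can still be learned, for any design with a fixed number of data sets and components. The answer depends on loops, closed chains in which consecutive data sets share a component. A link that lies on no loop cannot be confirmed. All other links, together with aligned coordinates for the samples, are recovered by a two-stage estimator that is given a bound on loop length but not the design. Let $p$ be the number of genes, $\sigma$ a bound on the standard error of an estimated loading, and $\ell$ the least length such that loops of at most that length span all loops. For every design with a loop, the minimax alignment error has order $\min\{1,(\sigma+\sigma^{2\ell})/\sqrt p\}$. We assume bounded nondegenerate loadings, well-conditioned scores, independent sub-Gaussian noise, enough genes for principal component analysis of each data set and, if $\ell>2$, a correlation condition. Orthogonality is not needed, and the sample sizes may stay bounded. For $\sigma\ge1$ we also find the optimal separation rate for testing whether a component is shared.

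*Some key words:* Batch effects, Blind calibration, Experimental design, Identifiability, Joint decomposition, Minimax rate.

## 1. Introduction

### 1.1. Background

Chen et al. (2022) introduced two-stage linked component analysis (2s-LCA) for experiments that measure the same genes on different samples. Each data set is first reduced by principal component analysis (PCA). The resulting subspaces are then approximately intersected, following a design that says which components occur where. Their consistency analysis concerns a known design, orthogonal components and sample sizes proportional to the number of genes. No normalization across data sets is performed.

This approach requires a gene to respond to a biological process with the same slope in every experiment. Yet gene-specific scale and platform effects are routinely modelled in genomics (Johnson et al., 2007; Cable et al., 2022). Standardizing each gene does not remove them, because the variance of a gene also depends on which processes are active in the data set. The gains could be estimated if the shared components were known, and conversely. We ask when the shared components can be found with neither known.

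### 1.2. Motivating Design

The four data sets of Chen et al. (2022) cross two cellular contexts, in vivo and in vitro, with two technologies, bulk and single cell. The scientific question is which processes of the developing brain are reproduced in culture. The technologies differ greatly, and the two bulk studies contain only 24 and 35 samples.

Gains can defeat subspace intersection even without noise. Suppose the loadings are orthogonal and spread over many genes, and the gains are independent and identically distributed with coefficient of variation $\tau$. In the sum of the four signal projectors, the eigenvalue of a common component then tends to $1+3/(1+\tau^2)$ instead of 4. It falls below the 2s-LCA cut-off of 3 once $\tau^2>1/2$. Lowering the cut-off would merge distinct but correlated processes.

### 1.3. Existing Literature

Joint decompositions include common principal components (Flury, 1987), JIVE (Lock et al., 2013), SLIDE (Gaynanova & Li, 2019) and subspace factor analysis (Chandra et al., 2023). Recent theory gives optimal rates and phase transitions for shared subspaces (Yang & Ma, 2025; Baharav et al., 2025; Agterberg, 2026; Song et al., 2026; Yoon et al., 2026). In these models the shared subspace is the same in every data set that contains it.

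For additive batch effects and discrete cell types, Luo & Wei (2019) and Song et al. (2020) prove identifiability for designs in which batches are connected through pairs of shared types. Blind gain calibration recovers multiplicative gains when the signal subspace is known or the signal is sparse (Balzano & Nowak, 2007; Li et al., 2017). Here all the subspaces are unknown and overlap only in part. A small noiseless case of the two-data-set geometry appears in computer vision (Agarwal et al., 2025).

We use four ideas from other areas.

- Cycles of a bipartite graph give the equations of a partially observed rank-one matrix (Villarreal, 1995; Király et al., 2015).
- Kukush et al. (2002) estimate a bilinear constraint from a bias-corrected Kronecker product.
- Lie algebras can reveal binomial structure hidden by a change of coordinates (Maraj & Pal, 2023; Kahle & Vill, 2024).
- Moment matching gives lower bounds at high noise (Bandeira et al., 2020; Wu & Yang, 2020).

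### 1.4. Our Contribution

We prove three results under the assumptions of Section 3, with the ranks and the number of data sets fixed.

Theorem 1 recovers every link that lies on a loop and aligns the scores with error $O\{(\sigma+\sigma^{2\ell})/\sqrt p\}$. Each gene has its own unknown gain, mean and noise variance in each data set. The error vanishes as $p\to\infty$ even with fixed sample sizes, when none of these gene-level parameters can be estimated consistently.

Theorem 2 shows that this rate is optimal for every design with a loop, even if the design is known and the gains lie in a small fixed interval around one. With bounded sample sizes and $\sigma\ge1$, PCA finds the score space of each data set once $p\gg\sigma^4$. Aligning these spaces requires $p\gg\sigma^{4\ell}$.

Theorem 3 concerns whether two groups of data sets contain the same component or two different ones. For $\sigma\ge1$, the optimal separation is determined by the shortest loop that crosses between the groups through that component. If there is no such loop, any two loading vectors that agree in sign can be imitated exactly by one.

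We know of no earlier result on identifiability or optimal rates for linked components with unknown gains and a general design.

Section 2 gives the model and estimator, and Section 3 the theory. Section 4 treats particular designs, and Section 5 discusses limitations. Technical details are in the appendix.

## 2. Models

### 2.1. Model Formulation

In the two-way design, we model a sample from context $a$ and technology $b$ as

$$y=\mu_{ab}+G_{ab}(Af_1+B_af_2+C_bf_3+D_{ab}f_4)+\epsilon. \tag{1}$$

The columns of $A$ are common components, those of $B_a$ and $C_b$ are partially shared, and those of $D_{ab}$ are individual. The gain matrix $G_{ab}$ is diagonal, nonnegative and unknown. Identity gains give the signal model of Chen et al. (2022).

It is convenient to work one gene at a time. Number the data sets $i=1,\dots,I$, where $I\ge2$, and call each loading column a *component*. Component $c$ occurs in a nonempty set $I_c$ of data sets and has loading $v_{gc}$ on gene $g$. Data set $i$ contains $r_i$ components and $n_i$ samples. Its measurements of gene $g$ are

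$$y_{ig}=\mu_{ig}\mathbf 1+F_i^Tx_{ig}+\epsilon_{ig}\in\mathbb R^{n_i},\qquad x_{ig}=(d_{ig}v_{gc})_{c:\,i\in I_c}\in\mathbb R^{r_i}. \tag{2}$$

Here $d_{ig}\ge0$ is the gain and $F_i\in\mathbb R^{r_i\times n_i}$ holds the scores. Only the noise is random.

### 2.2. Model Estimation

If data sets $i$ and $j$ share components $c$ and $c'$, then every gene satisfies

$$x_{ic}x_{jc'}-x_{jc}x_{ic'}=0, \tag{3}$$

where the gene index is omitted. The gains cancel. Sharing therefore appears as a null vector of the second moment matrix of $x_{ig}\otimes x_{jg}$.

Split the genes into two fixed halves $\mathcal G_1$ and $\mathcal G_2$. For a set $T$ of data sets, define

$$H_T=\frac1{|\mathcal G_2|}\sum_{g\in\mathcal G_2}\ \bigotimes_{i\in T}x_{ig}x_{ig}^T.$$

The first stage estimates these matrices up to an unknown change of basis in each data set. The constant $\kappa$ is the one in the assumptions below.

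**Algorithm 1.** Corrected product moments.

1. Centre each $y_{ig}$. Regard $W_i=(n_i|\mathcal G_1|)^{-1}\sum_{g\in\mathcal G_1}y_{ig}y_{ig}^T$ as an operator on $\mathbf 1^\perp$. Let $\hat r_i$ count its eigenvalues that exceed the smallest by more than $\kappa^{-3}/2$. Let $Q_i$ contain the corresponding orthonormal eigenvectors.
2. For $g\in\mathcal G_2$, set
$$z_{ig}=Q_i^Ty_{ig}/\sqrt{n_i},\qquad \hat s_{ig}^2=\frac{\|y_{ig}\|^2/n_i-\|z_{ig}\|^2}{n_i-1-\hat r_i}.$$
3. Let $\hat H_T$ be the average over $\mathcal G_2$ of $\bigotimes_{i\in T}(z_{ig}z_{ig}^T-\hat s_{ig}^2\,\mathrm{Id})$. For $i\ne j$, let $\hat K_{ij}$ be the average of $z_{ig}z_{jg}^T$. Set $\hat K_{ii}=\hat H_{\{i\}}$.

### 2.3. Model for General Design

A *slot* is a pair $(i,c)$ with $i\in I_c$, that is, one latent coordinate of one data set. A design $\Theta$ is a partition of the slots into components, each having at most one slot in any data set. Equivalently, it is a bipartite graph on data sets and components whose edges are the slots.

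A *loop* of length $m\ge2$ consists of distinct data sets $i_1,\dots,i_m$ and distinct components $c_1,\dots,c_m$, with $c_t$ present in both $i_t$ and $i_{t+1}$. Here $i_{m+1}=i_1$. Its two *sides* are $\{(i_t,c_t)\}$ and $\{(i_{t+1},c_t)\}$. The two slots containing $c_t$ are *partners*. Equation (3) generalizes to

$$\prod_{t=1}^m x_{i_tc_t}-\prod_{t=1}^m x_{i_{t+1}c_t}=0. \tag{4}$$

The *loop vector* is the array on slots equal to $1$ on the first side, $-1$ on the second and $0$ elsewhere. Loops are the cycles of the bipartite graph. Their vectors therefore span the arrays that sum to zero over every data set and every component. The orthogonal complement consists of the arrays $(\lambda_i+a_c)$.

**Definition 1.** The *loop number* $\ell(\Theta)$ is the least $\ell\ge2$ such that the vectors of loops of length at most $\ell$ span all loop vectors. The *reduced design* $\Theta^\circ$ is the finest partition that keeps partners together. A design is *reduced* if $\Theta=\Theta^\circ$.

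Always $\ell(\Theta)\le I$. Two data sets that share $c$ in $\Theta$ still share it in $\Theta^\circ$ exactly when they remain connected after $c$ is deleted from the graph.

Let $\mathcal X(\Theta)$ be the closure of the set of arrays $(d_iv_c)$ with $d_i\ge0$. Let $R_T(\Theta)\subset\bigotimes_{i\in T}\mathbb R^{r_i}$ be the space of multilinear forms in $(x_i)_{i\in T}$ that vanish on $\mathcal X(\Theta)$. Write $P_T(\Theta)$ for its orthogonal projector. For a tuple of matrices $N=(N_i)$, write $N_T=\bigotimes_{i\in T}N_i$.

Some ambiguity is built into (2). All gains of a data set can be multiplied by a constant. A component can also be mixed with others that occur wherever it occurs. Let $\mathcal A$ be the algebra of matrices $B$, indexed by components, such that $B_{cc'}=0$ unless $I_c\subseteq I_{c'}$. Let $B_{[i]}$ be the principal submatrix for the components of data set $i$. The map $B\mapsto B_{[i]}$ is an algebra homomorphism. The built-in ambiguities form the group

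$$\Gamma(\Theta)=\{(\lambda_iB_{[i]})_i:\ \lambda_i>0,\ B\in\mathcal A\text{ invertible}\},$$

with Lie algebra $\mathfrak g(\Theta)=\{(\lambda_i\mathrm{Id}+B_{[i]})_i:\lambda_i\in\mathbb R,\ B\in\mathcal A\}$. This group preserves $\mathcal X(\Theta)$, so $h_T^TR_T=R_T$ for $h\in\Gamma$.

An estimator returns a design $\hat\Theta$ and scores $\hat F_i$. Regressing the true scores on the estimated ones gives coefficients $N_i=(F_i\hat F_i^+)^T$, where $+$ denotes the pseudoinverse. If $\hat\Theta=\Theta^\circ$ after relabelling slots within data sets, the *alignment error* is

$$L=\min\Big\{1,\ \inf_{h\in\Gamma(\Theta^\circ)}\max_i\|h_i^{-1}N_i-\mathrm{Id}\|\Big\}.$$

Otherwise $L=1$. Two valid relabellings differ by an element of $\Gamma(\Theta^\circ)$, so $L$ is well defined. Norms are Frobenius norms unless marked otherwise.

Finally, let $K_{ij}$ be the average of $x_{ig}x_{jg}^T$ over $\mathcal G_2$, and let $\rho(e,f)$ be the resulting uncentred correlation of slots $e$ and $f$. Call $(e,f,f')$ a *competing triple* if:

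- $e$ and $f$ are partners on a loop of length at most $\ell$, and their data sets share exactly one component;
- $f'\ne f$ is on the same side of that loop as $f$, and is not in the data set of $e$.

There are no competing triples when $\ell=2$.

**Algorithm 2.** Linking by loops of length at most $\ell$.

1. Consider pairs $(\Theta',A)$, where $\Theta'$ is a reduced design with ranks $\hat r_i$ and $\ell(\Theta')\le\ell$, and each square matrix $A_i$ has singular values in $[1/\kappa,2\kappa]$. Compute correlations $\hat\rho$ from $A_i\hat K_{ij}A_j^T$. Keep the pairs for which:
   - (a) $u^TA_T\hat H_TA_T^Tu\ge\|u\|^2/(2\kappa)$ for all $u\perp R_T(\Theta')$ and $1\le|T|\le\ell$;
   - (b) $\hat\rho(e,f)\ge0$ for slots in the same component of $\Theta'$;
   - (c) $|\hat\rho(e,f)|\ge|\hat\rho(e,f')|$ for all competing triples of $\Theta'$.
2. Among them, let $(\hat\Theta,\hat A)$ minimize $\sum_{|T|\le\ell}\|A_T\hat H_TA_T^TP_T(\Theta')\|$.
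3. Return $\hat\Theta$ and $\hat F_i=\sqrt{n_i}\,\hat A_i^{-T}Q_i^T$. If no pair was kept, return any value.

The dimension of this optimization does not depend on $p$ or the sample sizes.

## 3. Theoretical Properties

Fix $\kappa\ge1$. Unsubscripted $C$, and $c$ when it is not a component, denote positive constants that may depend on $I$, the ranks and $\kappa$. They never depend on $p$, $n_i$ or $\sigma$. Put

$$\varepsilon_\ell=(\sigma+\sigma^{2\ell})/\sqrt p.$$

**Assumption 1.** We have $n_i\ge r_i+2$ and $F_i\mathbf 1=0$. The singular values of $F_i/\sqrt{n_i}$ lie in $[1/\kappa,\kappa]$, and $|d_{ig}v_{gc}|\le\kappa$ for every slot $(i,c)$.

**Assumption 2.** All noise entries are independent with mean zero. The entries of $\epsilon_{ig}$ have a common variance, which may depend on $(i,g)$. Each satisfies $E\exp(u\epsilon)\le\exp(u^2n_i\sigma^2/2)$ for all real $u$.

**Assumption 3** (of order $\ell$). For $1\le|T|\le\ell$ and $u\perp R_T(\Theta)$, we have $u^TH_Tu\ge\|u\|^2/\kappa$. For $|T|=1$, the same holds with $\mathcal G_1$ in place of $\mathcal G_2$.

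**Assumption 4** (of order $\ell$). Every competing triple satisfies $|\rho(e,f)|\ge|\rho(e,f')|+1/\kappa$.

Assumption 3 says that the loadings obey no multilinear identities beyond those forced by the design. For large $\kappa$, it holds with probability tending to one if the loading vectors of the genes are independent draws from a compactly supported density and the gains stay between two positive constants. The gains may depend on the loadings in any way.

Assumption 4 asks a component to resemble itself in another data set more than it resembles the other components on the loop. It is vacuous for $\ell=2$. Section 4 shows why longer loops need some such condition.

The upper bounds also require enough genes for the first stage:

$$p\ge C_0\max_i n_i\,(\sigma^2+\sigma^4), \tag{5}$$

where $C_0$ is a sufficiently large constant. If the raw noise level $n_i\sigma^2$ is bounded, (5) only asks that $p$ be large.

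**Lemma 1.** *Suppose Assumptions 1 and 2, Assumption 3 of order 1, and (5) hold. Fix $2\le\ell\le I$ and set $M_i=Q_i^TF_i^T/\sqrt{n_i}$. There is an event $\Omega$ with $\Pr(\Omega^c)\le C\varepsilon_\ell^2$ on which $\hat r_i=r_i$ and the singular values of $M_i$ lie in $[1/(2\kappa),\kappa]$. Moreover $E(\Delta^2 1_\Omega)\le C\varepsilon_\ell^2$, where*

$$\Delta=\sum_{|T|\le\ell}\|\hat H_T-M_TH_TM_T^T\|+\sum_{i,j}\|\hat K_{ij}-M_iK_{ij}M_j^T\|.$$

The proof is in the appendix. The next two lemmas show that the null spaces determine the alignment, first locally and then globally. Define

$$\Psi(N)=\big((\mathrm{Id}-P_T)N_T^TP_T\big)_{|T|\le\ell},\qquad P_T=P_T(\Theta).$$

This polynomial map vanishes on $\Gamma(\Theta)$.

**Lemma 2.** *If $\Theta$ is reduced and $\ell\ge\ell(\Theta)$, the derivative of $\Psi$ at the identity has kernel $\mathfrak g(\Theta)$.*

*Proof.* A tuple $Z$ is in the kernel exactly when $\langle\nabla q(x),Zx\rangle$ belongs to $R_T$ for every $q\in R_T$ and $|T|\le\ell$. The kernel contains $\mathfrak g(\Theta)$ and is stable under conjugation by $\Gamma(\Theta)$.

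Conjugating by a diagonal $B\in\mathcal A$ multiplies each entry $(Z_i)_{cc'}$ by $B_{cc}/B_{c'c'}$. These characters are distinct for distinct ordered pairs $c\ne c'$. Hence the kernel is spanned by its diagonal elements and its elements supported on a single position $(c,c')$.

Take $q$ to be the form (4) for a loop of length at most $\ell$. Evaluate at the all-ones array $\mathbf 1\in\mathcal X(\Theta)$. The gradient of $q$ there is the loop vector, so $Z\mathbf 1$ is orthogonal to that vector. Since these vectors span all loop vectors, $Z\mathbf 1$ is orthogonal to every loop vector.

If $Z$ is diagonal, its entries are therefore $\lambda_i+a_c$, and $Z\in\mathfrak g(\Theta)$.

Suppose instead that $Z$ is supported on $(c,c')$. Put $a_i=(Z_i)_{cc'}$ for $i\in I_c\cap I_{c'}$ and $a_i=0$ for $i\in I_c\setminus I_{c'}$. Orthogonality gives $a_i=a_j$ whenever $(i,c)$ and $(j,c)$ are partners. Since $\Theta$ is reduced, $a_i$ is constant on $I_c$. Either this constant is zero or $I_c\subseteq I_{c'}$. In both cases $Z\in\mathfrak g(\Theta)$. □

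**Lemma 3.** *Let $\Theta$ and $\Theta'$ be reduced designs with loop numbers at most $\ell$. Let $x$ have a compactly supported law on $\mathcal X(\Theta)$ whose moments satisfy Assumptions 3 and 4 of order $\ell$. Suppose the $N_i$ are invertible and*

$$N_T^TR_T(\Theta')=R_T(\Theta)\qquad(|T|\le\ell). \tag{6}$$

*Suppose also that the correlations of $x'=Nx$ satisfy (b) and (c) of Algorithm 2. Then, after relabelling slots within data sets, $\Theta'=\Theta$ and $N\in\Gamma(\Theta)$.*

*Proof.* *Step 1: reduction to a diagonal map.* Choose a diagonal $Z'\in\mathfrak g(\Theta')$ with distinct entries within each data set. By (6) and Lemma 2, $Z=N^{-1}Z'N$ lies in $\mathfrak g(\Theta)$. Thus $Z_i=\lambda_i\mathrm{Id}+B_{[i]}$ for some $B\in\mathcal A$, and each $B_{[i]}$ has distinct real eigenvalues.

Fix a set $S$ occurring among the $I_c$. Consider the row vectors supported on $\{c:I_c\supseteq S\}$, and the subspace of those supported on $\{c:I_c\supsetneq S\}$. Both spaces are invariant under right multiplication by $B$. For any $i\in S$, both lie in the coordinates of data set $i$, where the eigenvalues are real and distinct. So the first space has a basis of left eigenvectors, a subset of which spans the second.

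Use the remaining eigenvectors as the rows indexed by $\{c:I_c=S\}$ of a matrix $U$. Doing this for each $S$ gives $U\in\mathcal A$. It is block triangular with invertible diagonal blocks, and $UBU^{-1}$ is diagonal.

Put $h=(U_{[i]})\in\Gamma(\Theta)$ and $\tilde x=hx$. Each $N_ih_i^{-1}$ conjugates a diagonal matrix with distinct entries into a diagonal matrix. It is therefore a permutation matrix times a diagonal matrix. After relabelling,

$$x'_e=t_e\tilde x_e,\qquad t_e\ne0.$$

By (6) and Lemma A.1(i), the two designs have the same loops of length at most $\ell$, regarded as pairs of sides. Moreover $\prod t_e$ has the same value on the two sides of each such loop.

*Step 2: the partners agree.* On such a loop, let slot $e$ have partner $f$ in $\Theta$ and partner $f'$ in $\Theta'$. On a loop of length two the pairing is forced, since partners lie on opposite sides and in different data sets.

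If the data sets of $e$ and $f$ share a second component in $\Theta$, then $e$ and $f$ are partners on some loop of length two. They thus belong to the same component of $\Theta'$, and so $f=f'$. The same argument applies with the designs exchanged. Consequently, if $f\ne f'$, then $(e,f,f')$ is a competing triple for $\Theta$ and $(e,f',f)$ is one for $\Theta'$.

If $c$ is the only component shared by two data sets, no other $c'$ has $I_{c'}\supseteq I_c$. Hence rows $e$ and $f$ of every element of $\mathfrak g(\Theta)$ vanish off the diagonal. The same is true of row $f'$ in $\mathfrak g(\Theta')$. It is then true of row $f'$ in $\mathfrak g(\Theta)$, because the two algebras are conjugate by a diagonal map.

The tuple $h$ itself belongs to $\mathfrak g(\Theta)$. It follows that $x'_e,x'_f,x'_{f'}$ are constant nonzero multiples of $x_e,x_f,x_{f'}$. Assumption 4 now gives $|\rho(e,f)|>|\rho(e,f')|$, while (c) gives $|\rho(e,f')|\ge|\rho(e,f)|$. This contradiction shows that $f=f'$. Lemma A.1(iii) yields $\Theta'=\Theta$.

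*Step 3: the scalars.* The array $\log|t_e|$ is orthogonal to the vectors of all loops of length at most $\ell$, and hence to all loop vectors. Thus $|t_{ic}|=\lambda_ia_c$ for some positive $\lambda_i$ and $a_c$.

For two slots $e,f$ of one component, $\tilde x_e\tilde x_f\ge0$ on $\mathcal X(\Theta)$. This bilinear form does not vanish on $\mathcal X(\Theta)$, so by Assumption 3 its expectation is positive. Condition (b) forces $t_et_f>0$. The signs can therefore be absorbed into the $a_c$, and $N\in\Gamma(\Theta)$. □

**Theorem 1.** *Let $\Theta$ be any design and let $\ell(\Theta)\le\ell\le I$. Suppose Assumptions 1–4 hold, the last two of order $\ell$, together with (5). Then Algorithms 1 and 2 satisfy*

$$\Pr(\hat\Theta\ne\Theta^\circ)\le C\varepsilon_\ell^2,\qquad E(L^2)\le C\varepsilon_\ell^2,$$

*where designs are compared up to relabelling.*

*Proof.* By Lemma A.1(ii), replacing $\Theta$ with $\Theta^\circ$ changes neither the relation spaces nor the assumptions. So take $\Theta$ reduced. By Lemma 1 and Markov's inequality, it suffices to prove that on $\Omega$,

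$$\Delta\le c\quad\Longrightarrow\quad \hat\Theta=\Theta\ \text{ and }\ L\le C\Delta. \tag{7}$$

For small $\Delta$, the pair $(\Theta,M^{-1})$ is kept in Algorithm 2. Conditions (a) and (c) follow from Assumptions 3 and 4. For (b), let $e,f$ be slots of one component. Then $0\le x_ex_f\le\kappa^2$, so

$$\operatorname{avg}(x_ex_f)\ge\kappa^{-2}\operatorname{avg}(x_e^2x_f^2)\ge\kappa^{-3}.$$

The criterion at this pair is at most $C\Delta$. Hence $N=\hat AM$, which is the tuple in the definition of $L$, satisfies

$$\|H_TN_T^TP_T(\hat\Theta)\|\le C\Delta\qquad(|T|\le\ell). \tag{8}$$

If (7) fails, there is a sequence of instances with $\Delta\to0$ along which either $\hat\Theta\ne\Theta$ or $L/\Delta\to\infty$. Pass to a subsequence on which $\hat\Theta=\Theta'$ is constant, $N\to N_\infty$, and the empirical law of $x$ over $\mathcal G_2$ converges. The limit $N_\infty$ is invertible.

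In the limit, $H_T$ has kernel $R_T(\Theta)$. By (8) and (a), the matrix $N_TH_TN_T^T$ has kernel $R_T(\Theta')$. Thus (6) holds. Conditions (b) and (c) also pass to the limit. Lemma 3 gives $\Theta'=\Theta$ and $N_\infty\in\Gamma(\Theta)$, after relabelling.

By the inverse function theorem, eventually $N=h\exp(Z)$ with $h\in\Gamma(\Theta)$ and $Z\perp\mathfrak g(\Theta)$, where $h\to N_\infty$ and $Z\to0$. Then

$$\|Z\|\le C\|\Psi(\exp Z)\|\le C\|\Psi(N)\|\le C\Delta.$$

The first inequality is Lemma 2. The second holds because $h_T^T$ maps $R_T$ onto itself with bounded inverse. The third follows from (8) and Assumption 3. So $L\le C\Delta$ along the subsequence, a contradiction. □

The theorem also yields the shared subspaces as measured in each experiment. Let $Y_i$ and $X_i$ have rows $y_{ig}^T$ and $x_{ig}^T$.

**Corollary 1.** *Under the conditions of Theorem 1, suppose $\varepsilon_\ell\to0$, and let $i\in T$. Select the columns of $X_i$ and of $Y_i\hat F_i^+$ whose components occur throughout $T$, according to $\Theta^\circ$ and $\hat\Theta$ respectively. The largest principal angle between their spans is $O_P\{\varepsilon_\ell+\sigma(1+\sqrt{n_i/p})\}$.*

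*Proof.* With probability tending to one,

$$Y_i\hat F_i^+=X_iN_i^T+E_iQ_i\hat A_i^T/\sqrt{n_i},$$

where $E_i$ is the noise matrix. Its operator norm is $O_P\{\sigma\sqrt{n_i}(\sqrt p+\sqrt{n_i})\}$ (Vershynin, 2018, Theorem 4.4.5). The singular values of $X_i/\sqrt p$ lie between two positive constants. Also $N_i=h_i\{\mathrm{Id}+O_P(\varepsilon_\ell)\}$ for some $h\in\Gamma(\Theta^\circ)$ that is bounded and has bounded inverse. Multiplication by $h_i^T$ preserves the span of the selected columns, and the bound follows. □

For $n_i\asymp p$ and bounded raw noise, this angle is $O_P(p^{-1/2})$.

We turn to lower bounds. Fix $\eta\in(0,1/2]$, on which constants may now also depend. Let $\nu$ be the law under which the $d_i$ are uniform on $[1-\eta,1+\eta]$ and the $v_c$ are uniform on $[-1,1]$, all independently. For a fixed array $b$ on slots, write $\Lambda_t=\operatorname{diag}\{\exp(tb_e)\}$.

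**Lemma 4.** *Suppose $b$ is orthogonal to the vector of every loop of length less than $m$. For $0\le t\le1$ there is a function $\phi_t(d,v)$, even in each $v_c$ and continuous in $t$, with $|\phi_t|\le Ct$, such that*

$$E_\nu\{(1+\phi_t)\,q(x)\}=E_\nu\, q(\Lambda_tx)$$

*for every polynomial $q$ of degree at most $2m-1$. In particular $E_\nu\phi_t=0$.*

*Proof.* As a function of $(d,v)$, a monomial $x^a$ is determined by its margins $\sum_ca_{ic}$ and $\sum_ia_{ic}$. If some component has an odd margin, both sides vanish by symmetry.

Otherwise, a monomial of degree at most $2m-1$ involves at most $m-1$ components. If $a$ and $a'$ have the same margins, then $a-a'$ is a linear combination of loop vectors on those components. These loops have length less than $m$, so $\langle b,a\rangle=\langle b,a'\rangle$.

Distinct margins give linearly independent functions in $L^2(\nu)$. Hence the span of these even monomials contains a unique $\phi_t$ with

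$$E_\nu(\phi_tx^a)=(e^{t\langle b,a\rangle}-1)E_\nu x^a$$

for all of them. This is a fixed finite linear system whose right side is $O(t)$. □

**Theorem 2.** *Let $\Theta$ have at least one loop, and put $\ell=\ell(\Theta)$. For all sufficiently large $\kappa$ and $p$, all $n_i\ge r_i+2$ and all $\sigma>0$, every estimator satisfies*

$$\sup\ \Pr\{L\ge c\min(1,\varepsilon_\ell)\}\ge1/4.$$

*The supremum is over parameters with design $\Theta$ that satisfy Assumptions 1–4, the last two of order $\ell$. The bound holds even if $\Theta$ is known, the gains lie in $[1-\eta,1+\eta]$, and the noise is Gaussian with known variance.*

*Proof.* By the definition of $\ell(\Theta)$, there is an array $b$ orthogonal to all loops of length less than $\ell$ but not to some loop of length $\ell$. Let $F_i/\sqrt{n_i}$ have orthonormal rows orthogonal to $\mathbf 1$. Take zero means and Gaussian noise of variance $n_i\sigma^2$. Set $t=c_1\min(1,\varepsilon_\ell)$, with $c_1$ small.

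We compare two experiments with independent genes.

- In the first, the scores are $F$. The pair $(d,v)$ has law $(1+\phi_t)\nu$ if $\sigma\ge1$, using Lemma 4 with $m=\ell$, and law $\nu$ if $\sigma<1$.
- In the second, the scores are $\Lambda_tF$ and $(d,v)$ has law $\nu$.

Project each gene onto the rows of $F_i$, discarding only independent noise. The observations become $x+\sigma\xi$ and $\Lambda_tx+\sigma\xi$ respectively, with $\xi$ standard normal.

If $\sigma<1$, convexity bounds the Kullback–Leibler divergence per gene by $Ct^2/\sigma^2$. If $\sigma\ge1$, the two signal laws have equal moments through order $2\ell-1$. Their moment tensors of order $k$ differ by at most $tC^k$. Lemma A.2 then bounds the divergence by $Ct^2/\sigma^{4\ell}$. In either case the total divergence is at most $Cc_1^2$.

Both gene laws are even in each $v_c$ and have density between $1/2$ and $3/2$ with respect to $\nu$. Thus different components are uncorrelated, partners have correlation at least $c$, and $E H_T$ is uniformly positive on $R_T^\perp$. For large $\kappa$, Hoeffding's inequality shows that Assumptions 1–4 hold with probability at least $1-Ce^{-cp}$. After conditioning on this event, the two experiments have total variation distance at most $1/2$.

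Suppose one estimate has loss below $u<1/2$ for both $F$ and $\Lambda_tF$. Its two coefficient tuples are $N$ and $N\Lambda_t$. There are then $h,h'\in\Gamma(\Theta^\circ)$ with

$$h^{-1}N=\mathrm{Id}+O(u),\qquad h'^{-1}N\Lambda_t=\mathrm{Id}+O(u).$$

Hence $h^{-1}h'=\Lambda_t+O(u)$. Since $\Psi$ vanishes on $\Gamma(\Theta^\circ)$, we get $\|\Psi(\Lambda_t)\|\le Cu$.

On the other hand, $\Lambda_t$ multiplies the two terms of (4) for the chosen loop by factors that differ by at least $ct$. Every form in $R_T$ has coefficients summing to zero, so $\|\Psi(\Lambda_t)\|\ge ct$. Therefore $u\ge ct$, and Le Cam's two-point inequality finishes the proof. □

Under (5), Theorems 1 and 2 show that the minimax value of $E(L)$ has order $\min\{1,\varepsilon_{\ell(\Theta)}\}$.

Our last result asks whether a particular component is shared. Partition $I_c$ into nonempty groups $S_1$ and $S_2$. Let $\Theta'$ replace $c$ with two components, $c'$ on $S_1$ and $c''$ on $S_2$. A loop of $\Theta$ *crosses* if it passes through $c$ between a data set in $S_1$ and one in $S_2$.

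If such a loop exists, let $T$ be the data sets on a shortest one and put $m=|T|$. We test

$$\mathcal H_0:\ \text{the design is }\Theta,\qquad \mathcal H_1(\delta):\ \text{the design is }\Theta'\text{ and }H_T\succeq\delta\,\mathrm{Id}\text{ on }R_T(\Theta')^\perp.$$

Both hypotheses include Assumptions 1 and 2 and Assumption 3 of order 1.

**Theorem 3.**

*(i) If a crossing loop exists and (5) holds, there is a test whose two error probabilities are at most $C\varepsilon_m^2/\delta^2$ for $0<\delta\le1$.*

*(ii) Suppose a crossing loop exists, $\sigma\ge1$, and $\kappa$ and $p$ are sufficiently large. If $\delta\le c\min(1,\varepsilon_m)$, the two worst-case error probabilities of every test sum to at least $1/2$.*

*(iii) Suppose no loop crosses. Every parameter with design $\Theta'$ such that $v_{gc'}$ and $v_{gc''}$ have the same sign at each gene gives exactly the same data distribution as some parameter with design $\Theta$.*

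*Proof.* (i) Let $k=\dim R_T(\Theta)$. The form (4) of the crossing loop does not vanish on $\mathcal X(\Theta')$, so $R_T(\Theta')$ is a proper subspace of $R_T(\Theta)$. On $\Omega$, the $k$th smallest eigenvalue of $M_TH_TM_T^T$ is therefore zero under $\mathcal H_0$ and at least $(2\kappa)^{-2m}\delta$ under $\mathcal H_1(\delta)$. Reject when the $k$th smallest eigenvalue of $\hat H_T$ exceeds half this value. Weyl's inequality and Lemma 1 bound both errors.

(ii) It suffices to take $\delta=c_2\min(1,\varepsilon_m)$ with $c_2$ small. Let $b$ be the indicator of the slots $(i,c)$ with $i\in S_1$. It is orthogonal to all loops of length less than $m$, so Lemma 4 applies. Use the scores $F$ and the noise from Theorem 2, and set $w=C_1\delta$.

Under $\mathcal H_0$, draw genes from $(1+w\int_0^1\phi_t\,dt)\nu$. Under $\mathcal H_1$, draw from $\nu$ and set $v_{c''}=v_c$. Set $v_{c'}=v_c$ with probability $1-w$. Otherwise set $v_{c'}=e^tv_c$, with $t$ independent and uniform on $[0,1]$.

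The two signal laws have equal moments through order $2m-1$, and their moments of order $k$ differ by at most $wC^k$. By Lemma A.2 the total divergence is at most $Cpw^2\sigma^{-4m}$.

For the modified genes, the loadings of $\Theta'$ have a joint density. Their expected moment matrix is thus positive definite on $R_T(\Theta')^\perp$. The other genes contribute positive semidefinite terms. Since $wp\ge C_1c_2\sqrt p$, the separation condition holds with probability tending to one if $C_1$ is large enough. The remaining assumptions hold as in Theorem 2. Fix $C_1$, choose $c_2$ small, and condition on these events. The total variation distance is then at most $1/2$.

(iii) Delete $c$ from the graph of $\Theta$, and let $\mathcal S$ contain all vertices reachable from $S_1$. No vertex of $S_2$ is in $\mathcal S$, since otherwise a loop would cross. Put $t_g=v_{gc'}/v_{gc''}>0$, with $t_g=1$ if both loadings vanish. Multiply the gains of the data sets in $\mathcal S$ by $t_g$. Divide the loadings of $c'$ and of the components in $\mathcal S$ by $t_g$. Every $x_{ig}$ is unchanged, and $c'$ and $c''$ now have identical loadings. □

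Without a crossing loop, then, the data may contradict sharing through signs but cannot confirm it. This is why Theorem 1 targets $\Theta^\circ$.

## 4. Analysis of Particular Designs

### 4.1. The Two-way Design

Any design with a component present in every data set has loop number 2. Indeed, each link of a loop through another component closes with the common one to form a loop of length two, and the vectors of these loops sum to the original loop vector. If $A$, $B_a$ and $C_b$ in (1) all have positive rank, the design is also reduced. Theorem 1 then recovers all of it, without Assumption 4.

If $A$ is absent, a loop through all four data sets is not spanned by shorter loops, and the loop number is 4. Table 1 gives the consequences of Theorems 1 and 2.

**Table 1.** Number of genes necessary and sufficient for consistent alignment under Assumptions 1–4, with bounded sample sizes and $\sigma\ge1$.

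| Design | Loop number | Genes |
|---|---|---|
| Model (1) with $A$, $B_a$, $C_b$ all present | 2 | $p\gg\sigma^8$ |
| The same model without $A$ | 4 | $p\gg\sigma^{16}$ |
| A ring of $I\ge3$ data sets, each shared component confined to two neighbours | $I$ | $p\gg\sigma^{4I}$ |

To ask whether a process in $A$ is reproduced in vitro, split it by cellular context. Theorem 3 applies with $m=2$ if $A$ has rank at least two or some $C_b$ is present. If $A$ has rank one and both $C_b$ are absent, no loop crosses. Thus a technology-specific component, usually regarded as a nuisance, can make it possible to confirm that a single biological process is shared.

### 4.2. The Role of the Correlation Condition

Take three data sets containing the pairs of components $\{a,c\}$, $\{a,b\}$ and $\{b,c\}$, with all loadings positive. At each gene, replace every loading by its reciprocal, and replace the gains by

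$$d_1v_av_c,\qquad d_2v_av_b,\qquad d_3v_bv_c.$$

This exchanges the two coordinates within each data set, which the scores can absorb. The data distribution is unchanged, but different pairs of coordinates are now linked. So Assumption 4 cannot simply be dropped for longer loops.

## 5. Discussion

In model (2), gene-wise normalization across experiments is unnecessary for confirming the links that lie on loops. The lengths of the loops determine the cost. When loadings are estimated accurately, every design with a loop has alignment rate $\sigma/\sqrt p$. When they are noisy, each additional data set in the longest indispensable loop multiplies the error by order $\sigma^2$. A component present in all experiments reduces the loop number to 2, which supports including a common source of variation when studies are planned.

The results have several limits. The ranks and the number of data sets are fixed, and the constants are not explicit. Algorithm 2 uses $\kappa$ and searches over designs, so it may be expensive for large ranks. It also needs an upper bound on the loop number. The choice $\ell=I$ always qualifies and loses nothing in rate when $\sigma$ is bounded, provided Assumptions 3 and 4 hold at that order. Assumption 3 requires the components to overlap in the genes they affect. Noise that is dependent across genes and nonlinear platform effects are not covered, and no numerical study is reported.

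## Appendix

### Technical Details

A *transversal* of $T$ chooses one slot from each data set in $T$. Two transversals are *equivalent* if they contain the same components with the same multiplicities.

**Lemma A.1.**

*(i) A form with exactly two nonzero coefficients belongs to $R_T$ if and only if its transversals are equivalent and its coefficients are opposite. Two distinct equivalent transversals are the sides of a loop if and only if their restrictions to no proper nonempty subset of $T$ are equivalent.*

*(ii) The designs $\Theta$ and $\Theta^\circ$ have the same spaces $R_T$ and the same loops.*

*(iii) If $\ell\ge\ell(\Theta)$, partners on loops of length at most $\ell$ generate the partition $\Theta^\circ$.*

*Proof.* Two transversals give the same monomial in $(d,v)$ exactly when they are equivalent. So a form belongs to $R_T$ exactly when its coefficients sum to zero on every equivalence class.

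Given two equivalent transversals, draw an arrow for each data set from its component in the first to its component in the second. Every component has equal in-degree and out-degree. The arrows thus decompose into simple directed cycles. Cycles of length one are common slots, and the others are loops. This proves (i).

The decomposition also shows that transversals equivalent in $\Theta$ remain equivalent in $\Theta^\circ$. The converse holds because $\Theta^\circ$ refines $\Theta$. With (i), this proves (ii).

For (iii), take a class generated by partners on loops of length at most $\ell$. Its indicator is orthogonal to their vectors, and hence to every loop vector. The class lies within one component, so no loop can have one partner inside it and the other outside. □

*Proof of Lemma 1.* Put $\omega=\sigma^2+\sigma^4$, drop the index $i$, and write $\bar F=F/\sqrt n$. On $\mathbf 1^\perp$,

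$$EW=\bar F^TH^{(1)}\bar F+\bar s^2\,\mathrm{Id},$$

where $H^{(1)}$ is the average of $x_gx_g^T$ over $\mathcal G_1$ and $\bar s^2$ is a scalar. The first term has rank $r$, with nonzero eigenvalues at least $\kappa^{-3}$.

For a unit vector $u$, the quantity $u^T(W-EW)u$ averages independent centred terms. Each is the sum of a sub-Gaussian term of scale $C\sigma$ and a sub-exponential term of scale $C\sigma^2$. Bernstein's inequality and a $1/4$-net (Vershynin, 2018, Chapters 2 and 4) give

$$\Pr(\|W-EW\|_{\rm op}>t)\le4\cdot9^n\exp(-cpt^2/\omega)\qquad(0<t\le1). \tag{9}$$

Let $\Omega$ be the event that this norm is at most a sufficiently small constant in every data set. By (5),

$$\Pr(\Omega^c)\le Ce^{-cp/\omega}\le C\omega/p\le C\varepsilon_\ell^2.$$

On $\Omega$, Weyl's inequality gives $\hat r=r$. Let $\theta$ be the largest principal angle between the column space of $Q$ and the row space of $F$. The Davis–Kahan theorem (Yu et al., 2015) gives $\sin\theta\le C\|W-EW\|_{\rm op}\le1/2$. This proves the bounds on $M$. Integrating (9) gives $E(\sin^2\theta\,1_\Omega)\le Cn\omega/p$.

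Now condition on the genes in $\mathcal G_1$, with $\Omega$ holding. For $g\in\mathcal G_2$, put $V_g=z_gz_g^T-\hat s_g^2\mathrm{Id}$. The noise variance cancels in its mean:

$$EV_g=Mx_gx_g^TM^T-\beta_g\mathrm{Id},\qquad \beta_g=\frac{\|(\mathrm{Id}-QQ^T)\bar F^Tx_g\|^2}{n-1-r}\le\frac{C\sin^2\theta}{n}.$$

The fluctuation of $V_g$ has a part linear in the noise and a part quadratic in it. Their second moments are at most $C\sigma^2$ and $C\sigma^4$.

The matrices $V_{ig}$ are independent across data sets and have bounded means. Hence $\bigotimes_{i\in T}V_{ig}$ has mean $\bigotimes_{i\in T}EV_{ig}$ and total variance at most $C(\omega+\omega^{|T|})$. Independence across genes bounds the total variance of $\hat H_T$ by $C\varepsilon_\ell^2$.

Its conditional bias is at most $C\sum_i\sin^2\theta_i/n_i$. This quantity is bounded and has expectation at most $C\omega/p$ on $\Omega$, so its square does too.

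For $i\ne j$, $\hat K_{ij}$ is conditionally unbiased for $M_iK_{ij}M_j^T$, with total variance at most $C\omega/p$. Summing the bounds proves the lemma. □

The last bound is standard (Bandeira et al., 2020; Wu & Yang, 2020). We include its proof.

**Lemma A.2.** *Let two mean-zero laws be supported in a ball of radius $K$. Suppose their moment tensors agree through order $2m-1$ and differ by at most $uK^k$ at each order $k$. For $\sigma\ge1$, their convolutions with $N(0,\sigma^2\mathrm{Id})$ have Kullback–Leibler divergence at most $C_Ku^2\sigma^{-4m}$.*

*Proof.* Let $f$ and $f'$ be the convolved densities, and $\varphi$ the noise density. Jensen's inequality gives $f'\ge\varphi\exp\{-K^2/(2\sigma^2)\}$. Also,

$$\int\frac{\varphi(z-x)\varphi(z-x')}{\varphi(z)}\,dz=\exp(\langle x,x'\rangle/\sigma^2).$$

Let $D_k$ be the difference of the moment tensors of order $k$. Expanding the exponential gives

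$$\mathrm{KL}(f\|f')\le\int\frac{(f-f')^2}{f'}\le e^{K^2/2}\sum_{k\ge2m}\frac{\|D_k\|^2}{k!\,\sigma^{2k}}\le e^{3K^2/2}u^2\sigma^{-4m}.\qquad\square$$
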